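# The Price of Asymmetry in Regression with Heavy-Tail Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeuchi, Bengio and Kanamori measure the asymmetry of regression noise by $p_\mu$, the probability that the output falls below its conditional mean. We ask how the best attainable risk depends on this number. We determine the minimax squared error, up to constants, for every $p_\mu\in[1/2,1)$. The noise has a bounded conditional moment of known order $a\in(1,2)$, the sample size is $2n$, and the regression function belongs to a worst-case set of $e^H$ bounded candidates, with $\log n\le H\le n$. With additive noise, asymmetry never raises the order of the risk. With multiplicative or general location-scale noise, the risk rises with $p_\mu$, reaches a plateau, and falls again. Assuming a common noise shape improves the order of the risk if and only if $n(1-p_\mu)/\log^2\frac1{1-p_\mu}$ is much larger than $H$. The upper bounds come from a tournament, not designed for fast computation, that compares the skewness of residuals in different parts of the input space.

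## 1 Introduction

Takeuchi, Bengio and Kanamori [1] consider outputs of the form
$$Y=g_\mu(X)+Z\,g_\sigma(g_\mu(X)), \tag{1}$$
where $Z$ is a zero-mean, asymmetric, heavy-tail variable independent of $X$. Because the noise has the same shape at every input, most of the model can be learned from the bulk of the data, and only a few parameters are exposed to the tail. Their algorithm, RRAT, does this with quantile regressions followed by a small least squares (LS) fit.

They plot the advantage of RRAT over LS against $p_\mu=P(Y<E[Y|X]\mid X)$. It first grows with $p_\mu$. For their largest model it then disappears, which they leave unexplained. This suggests a question about all estimators: **how much can be gained from a common noise shape at a given $p_\mu$, and is there a degree of asymmetry beyond which nothing can be gained?**

We answer it with matching upper and lower bounds, for bounded regression functions and noise with a bounded moment of order $a<2$. The bounds are uniform over noise distributions and need no density. They show that additive and multiplicative noise, which RRAT handles in the same way, can have minimax risks that differ by a power of the sample size.

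We use the following notation. The data are $2n$ independent copies of $(X,Y)$, with $X\in[0,1]^d$ of unknown distribution $P_X$. We write $\mu(X)=E[Y|X]$ and $\xi=Y-\mu(X)$, and always assume
$$0\le\mu\le1,\qquad E[|\xi|^a\mid X]\le1,\qquad P(\xi<0\mid X)=p_\mu\in[1/2,1), \tag{2}$$
where $1<a<2$. We put
$$\beta=1-\frac1a,\qquad \kappa=1-p_\mu,\qquad L(\kappa)=2+\log\frac1\kappa,\qquad \kappa_*=\frac{\kappa}{L(\kappa)^2}.$$
The norm of $L^2(P_X)$ is $\|\cdot\|$, and its empirical versions on the two halves of the sample are $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$. The **risk** of $\hat f$ is $E\|\hat f-\mu\|^2$, and $z_\pm=\max(\pm z,0)$. Unless stated otherwise, the constants $c,C$ and those in $\asymp$ depend only on $a$.

## 2 Robust Methods and Their Rates

Under a moment of order $a$, a single mean can be estimated with squared error of order $n^{-2\beta}$, and no better [2]. For linear regression with $D$ parameters, adaptive Huber regression attains $(D/n)^{2\beta}$ [3]. Tajdini, Lee, Scarlett and Jamieson [4] attain this rate under a fourth-moment condition on the inputs and prove that it is minimax. Baraud and Maillard [5] obtain the analogous bound in absolute loss for general classes. These results use neither a common noise shape nor $p_\mu$.

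With additive noise, asymmetry biases only the intercept of a robust linear fit [6]. Property 2 of [1] quantifies the resulting gain, asymptotically and for finite variance. When the noise is also heteroscedastic, standard robust fits can be inconsistent for the mean [7]. Zhao and Yang [8] show that location-scale models have the Gaussian rate when the noise density is known and Hellinger differentiable, and the scale functions are no more complex than the regression functions. Their constants depend on that density.

Finding the dependence on $p_\mu$ raises three problems: (i) the bounds must hold for every noise distribution with the given $p_\mu$, including those with atoms or gaps at the mean; (ii) the scale function, and hence the quantile regressions, may be too irregular to learn; (iii) the least favorable distribution at a given $p_\mu$ must be found, and the obvious candidate is not the worst.

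## 3 Minimax Regression for Asymmetric Tails

### 3.1 Introductory Example

This subsection is heuristic. Suppose that policyholders fall into $H$ equally likely categories and that the noise is multiplicative. A fraction $\kappa$ of them file a claim. The moment condition allows claims of size $\kappa^{-1/a}$, hence means of size $\kappa^\beta$. Each category has about $n\kappa/H$ claims, so its scale is learned with relative squared error $H/(n\kappa)$. This suggests a risk of $\kappa^{2\beta-1}H/n$.

A worse distribution exists. Between the mean and the largest claims lie about $\log(1/\kappa)$ orders of magnitude. A claim whose size is spread over that range counts as exceeding the mean, but carries only $1/\log^2(1/\kappa)$ units of information about the scale. This replaces $\kappa$ by $\kappa_*$.

To match this, observe that when $\xi=\sigma(X)Z$ the ratio $E[\xi_+^\gamma|X]/E[\xi_-^\gamma|X]$ does not depend on $X$. If two candidates cross, the residuals from their midpoint should be skewed upwards where the correct candidate is the higher one, and downwards where it is the lower one. Comparing the two regions requires no estimate of $\sigma$ or of the ratio. The exponent $\gamma=1/L(\kappa)$ is small enough to cope with the spread-out claims.

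### 3.2 Algorithm

For two candidates $f,g$ with values in $[0,1]$, put
$$w_i=\tfrac14(f-g)(X_i),\qquad t_i=|w_i|,\qquad r_i=Y_i-\tfrac12(f+g)(X_i).$$
A *block* is a set $J$ of indices, and its *weight* is $\Gamma_J=\sum_Jt_i^2$. For $\Gamma\ge1$, a greedy rule extracts $K$ disjoint blocks of weight at least $\Gamma$ from any set of weight at least $2K\Gamma$. It looks only at the inputs.

We use three kinds of votes. The last two involve a block $J$ on which $w_i>0$ and a block $J'$ on which $w_i<0$.

* The **LS vote** goes to $f$ if $\sum_Jw_ir_i>0$.
* The **location vote** goes to $f$ if $\sum_Jt_i\chi(r_i-\theta)>0>\sum_{J'}t_i\chi(r_i-\theta)$ for some $\theta$, where $\chi$ clips to $[-4,4]$.
* The **skewness vote** with exponent $\gamma$ uses
$$N_J^\pm=\Gamma_J^{-1}\sum_Jt_i^2\,1\{\pm r_i>0\},\qquad S_J^\pm=\sum_Jt_i(r_i)_\pm^\gamma .$$
It goes to $f$ if $N_J^+N_{J'}^->1.1\,N_J^-N_{J'}^+$, and to $g$ if $N_J^-N_{J'}^+>1.1\,N_J^+N_{J'}^-$. If neither holds, it goes to $f$ when $S_J^+S_{J'}^->S_J^-S_{J'}^+$.

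Votes for $g$ are defined by exchanging $f$ and $g$. No vote goes to both; for the location vote this follows from monotonicity in $\theta$. A candidate *beats* the other if it receives more than half of the votes.

Step (1) below can be run in four settings, where $\rho\in(0,1/2]$ is a guess for $\kappa$ and $\rho_*=\rho/L(\rho)^2$.

| Setting | $b$ | $V$ | Two-block vote | $\Delta^2$ |
|---|---|---|---|---|
| Add | $1$ | $1$ | location | $VH/n+n^{-2\beta}$ |
| Scale($\rho$) | $\rho_*^\beta$ | $\rho_*^{2\beta-1}$ | skewness | $VH/n+n^{-2\beta}$ |
| Free | $(H/n)^\beta$ | $(H/n)^{2\beta-1}$ | none | $VH/n+b^2$ |
| Rare($\rho$) | $16\rho^\beta$ | $1$ | none | $VH/n+b^2$ |

Scale($\rho$) is run twice, with $\gamma=1/2$ and with $\gamma=1/L(\rho)$. Put $C_0=\max(10^7,16^{1/(a-1)})$, $K=\lceil8H\rceil$ and $\delta^2=2400\,C_0(\epsilon^2+\Delta^2)$.

> **Algorithm VAT (Voting for Asymmetric Tails)**
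>
> **Input:** the data, a set $\mathcal F$ of at most $e^H$ functions with values in $[0,1]$, a tolerance $\epsilon\ge0$, and a list of settings.
>
> **(1)** In each run, treat every pair $f,g\in\mathcal F$ on the first half of the sample, after discarding the indices with $t_i\le\epsilon$. Use disjoint blocks of weight at least $C_0V$.
> * If $\{t_i>b\}$ has weight at least $2KC_0V$, play a match of $K$ LS votes on this set.
> * Otherwise, if the setting has a two-block vote and both $\{0<w_i\le b\}$ and $\{0<-w_i\le b\}$ have weight at least $2KC_0V$, play a match of $K$ such votes on these sets.
>
> Eliminate every candidate that plays a match without beating its opponent. Keep a maximal set of survivors whose mutual $\|\cdot\|_{(2)}$ distances exceed $20\delta$. Let $\mathcal G$ be the union of these sets over the runs.
>
> **(2)** For $f,g\in\mathcal G$, put $\tau=\|f-g\|_{(2)}/8$. On the second half, play $\lfloor n\tau^{1/\beta}/C_0\rfloor$ LS votes, using disjoint blocks of weight at least $C_0\tau^{2-1/\beta}$ inside $\{t_i\ge\tau\}$. Let $D(f)$ be the largest $\|\cdot\|_{(2)}$ distance from $f$ to a member of $\mathcal G$ that it does not beat.
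>
> **Output:** a minimizer $\hat f$ of $D$ over $\mathcal G$, or any member of $\mathcal F$ if $\mathcal G$ is empty.

The blocks in step (2) exist because $\{t_i\ge\tau\}$ has weight at least $3n\tau^2$.

Majority voting over blocks follows the tournaments of Lugosi and Mendelson [9], and the final selection rule is Birgé's [10]. The sums $S^\pm$ are those that define $L_p$-quantiles [11]. The division into a large robust step and a small mean-based step is the idea of [1].

### 3.3 Risk for Each Class of Problems

Within (2), call the noise **location-scale** if $\xi=\sigma(X)Z$, where $Z$ is independent of $X$ and $\sigma>0$ is any measurable function. It is **additive** if $\sigma$ is constant and **multiplicative** if $\sigma$ is proportional to $\mu$. It is **unstructured** if only (2) is assumed. We do not require $Z$ to be continuous.

We say that Add is *valid* for additive noise, and Scale($\rho$) for location-scale noise with $\kappa\ge\rho$. Free is always valid, and Rare($\rho$) is valid when $\kappa\le\rho$. From now on, $n\ge3$ and $\log n\le H\le n$.

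> **Theorem 1.** Assume (2), and suppose that $\sup|f^*-\mu|\le\epsilon$ for some $f^*\in\mathcal F$. If VAT is given $\ell$ settings and $\Delta$ belongs to a valid one, then
> $$E\|\hat f-\mu\|^2\le C\left\{\epsilon^2+\Delta^2+\left(\frac{\log2\ell}{n}\right)^{2\beta}\right\}.$$
> The last term can be dropped if the only setting is Free or Rare($\rho$) (proof in appendix A).

For each noise structure, define
$$R=\sup_{|\mathcal F|\le e^H}\ \inf_{\hat f}\ \sup_P\ E\|\hat f-\mu\|^2 .$$
Here $P$ ranges over the distributions with that structure that satisfy (2) with the given $p_\mu$ and have $\mu\in\mathcal F$. Put
$$T(H)=\min\left\{\frac Hn\,\kappa_*^{2\beta-1},\ \left(\frac Hn\right)^{2\beta},\ \kappa^{2\beta}\right\}. \tag{3}$$

> **Theorem 2.** Uniformly over $p_\mu\in[1/2,1)$ and $\log n\le H\le n$,
> $$\begin{aligned}R_{\rm additive}&\asymp H/n+\min(\kappa,1/n)^{2\beta},\\ R_{\rm multiplicative}\asymp R_{\text{location-scale}}&\asymp H/n+\min(\kappa,1/n)^{2\beta}+T(H),\\ R_{\rm unstructured}&\asymp H/n+\min(\kappa,H/n)^{2\beta}.\end{aligned}$$
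> The lower bound $cT(H)$ holds even for $Y=\mu(X)W$, where $W>0$ is independent of $X$ and has a known continuous distribution (proof in appendix B).

Model (1) contains the multiplicative models and is contained in the location-scale models, so it has the middle rate.

The term $T(H)$ is the price of asymmetry. As $p_\mu$ increases, it grows until $\kappa_*=H/n$. It then stays at $(H/n)^{2\beta}$, the order familiar from [3, 4], until $\kappa=H/n$. After that it decreases, because so rare a tail contributes little to the mean.

### 3.4 Some Properties of the Rates

The first property answers the question of the introduction.

> **Property 1.** In the setting of Theorem 2, the gain from a common noise shape is
> $$\frac{R_{\rm unstructured}}{R_{\text{location-scale}}}\asymp\min\left\{H^{2\beta},\ \max\left(1,\frac{n\kappa_*}{H}\right)^{1-2\beta}\right\}.$$
> As $n\to\infty$, it tends to infinity if and only if $n\kappa_*/H\to\infty$ (proof in appendix C).

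Little is lost if $p_\mu$ and the noise structure are unknown.

> **Property 2.** Run VAT with $\epsilon=0$ and the settings Add, Free, Scale($2^{-j}$) and Rare($2^{-j}$), for $1\le j\le\lceil\log_2n\rceil$. Under (2) with $\mu\in\mathcal F$, its risk is at most $C\{R+(\log\log n/n)^{2\beta}\}$, simultaneously for all $p_\mu$ and all four structures (proof in appendix D).

The price of asymmetry also appears in ordinary smoothness classes. For $s>0$, let $\Sigma(s)$ consist of the functions $[0,1]^d\to[0,1]$ whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by 1, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant 1.

> **Property 3.** Assume (2) and $\kappa\ge n^{-s/(s+\beta d)}$. For multiplicative or location-scale noise and large $n$, the minimax risk over $\Sigma(s)$ is of order
> $$\min\left\{\left(\frac{\kappa_*^{2\beta-1}}n\right)^{\frac{2s}{2s+d}},\ n^{-\frac{2\beta s}{s+\beta d}}\right\}+n^{-2\beta}.$$
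> The constants and the required $n$ depend only on $a,s,d$ (proof in appendix E).

## 4 Application to Premium Estimation

In insurance, $\kappa$ is the fraction of policies whose claims reach their pure premium. Property 1 says that, in the worst case, a common noise shape improves the order of the risk only when the number of such policies, discounted by $L(\kappa)^2$, is much larger than the complexity of the tariff. Table 1 shows the size of the effect.

| $1-p_\mu$ | constant | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-3/4}$ |
|---|---|---|---|---|---|
| additive | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| multiplicative | $n^{-1/2}$ | $n^{-5/12}(\log n)^{2/3}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ |
| unstructured | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ |

Table 1: The rates of Theorem 2 for $a=3/2$ and $H=\sqrt n$.

In the simulations of [1] at $p_\mu=0.95$, about 50 of the 1000 outputs exceed their mean. RRAT still beats LS with 3, 6 and 11 parameters, but not with 81. This resembles the threshold in Property 1. We do not claim to explain that experiment: its noise has finite variance, and the loss was also reported in the additive case.

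## 5 Conclusion

For bounded candidates and a bounded moment of order $a\in(1,2)$, we have found the minimax risk as a function of $p_\mu\ge1/2$ under four noise structures. For model (1), the risk is largest when the number of outputs above their mean lies between about $H$ and $H\,L(\kappa)^2$. From the start of that range onwards, the common noise shape improves the worst-case risk by at most a constant factor. VAT needs $a$ and the moment bound, has large constants, and examines all pairs of candidates. Whether a practical algorithm attains the same rates remains open.

## A Proof of Theorem 1

In Lemmas 1–3 we condition on the inputs and write $r_i=\xi_i+u_i$, where the $u_i$ are then fixed.

**Lemma 1.** Suppose that $t_i\ge\tau$ on $J$ and $\sum_Jw_iu_i\ge\Gamma_J$. If $\Gamma_J\ge C_0\tau^{2-1/\beta}$, or if $\tau\ge16\kappa^\beta$, the LS vote goes to $f$ with probability at least $7/8$.

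*proof:* Failure implies $|\sum_Jw_i\xi_i|\ge\Gamma_J$. For independent centered $U_i$, the von Bahr–Esseen inequality [12] gives $E|\sum U_i|^a\le2\sum E|U_i|^a$. The failure probability is therefore at most $2\tau^{a-2}\Gamma_J^{1-a}$, which settles the first case.

Hölder's inequality gives $E|\xi_i|=2E(\xi_i)_+\le2\kappa^\beta$. So the failure probability is also at most $2\kappa^\beta\sum_Jt_i/\Gamma_J\le2\kappa^\beta/\tau$. **Q.E.D.**

In the next two lemmas, $J$ and $J'$ are disjoint blocks with
$$u_i\ge t_i\text{ on }J,\qquad u_i\le-t_i\text{ on }J',\qquad 0<t_i\le b,\qquad \Gamma_J,\Gamma_{J'}\ge C_0V. \tag{4}$$

**Lemma 2.** If Add is valid and (4) holds, the location vote goes to $f$ with probability at least $7/8$.

*proof:* Since $|E\chi(\xi-\theta)-\chi(-\theta)|\le E|\xi|\le1$, there is $\theta\in[-1,1]$ with $E\chi(\xi-\theta)=0$. For this $\theta$,
$$\sum_Jt_i\chi(r_i-\theta)\ge\sum_Jt_i\big(\chi(\xi_i-\theta)+t_i1\{|\xi_i|\le2\}\big).$$
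The right side has mean at least $\Gamma_J/2$ and variance at most $25\Gamma_J$. It is positive except with probability $100/C_0$. The block $J'$ is symmetric. **Q.E.D.**

**Lemma 3.** If Scale($\rho$) is valid, there is $\gamma\in\{1/2,1/L(\rho)\}$, depending only on $\rho$, $a$ and the distribution of $Z$, such that under (4) the skewness vote goes to $f$ with probability at least $7/8$.

*proof:* Normalize so that $E|Z|^a=1$ and $\sigma_i=\sigma(X_i)\le1$. Let $I_+=[0,\infty)$, $I_-=(-\infty,0)$ and $q_\pm=P(Z\in I_\pm)\ge\rho$. Put $m=EZ_+=EZ_->0$ and $x=\max(m,b)$. Choose $\gamma=1/2$ if $m\ge b$, and $\gamma=1/L(\rho)$ otherwise. Define
$$A_\pm=EZ_\pm^\gamma,\qquad \psi(z)=\frac{z_+^\gamma}{A_+}-\frac{z_-^\gamma}{A_-},\qquad v=\max_\pm\frac{EZ_\pm^{2\gamma}}{A_\pm^2}.$$

*A good event.* For a set $I$, let $\nu_J(I)=\Gamma_J^{-1}\sum_Jt_i^21\{Z_i\in I\}$. Its variance is at most $P(Z\in I)\,b^2/\Gamma_J\le P(Z\in I)\rho/C_0$. If $P(Z\in I)\ge\rho/2$, then $\nu_J(I)$ is within 1% of $P(Z\in I)$, except with probability $2\cdot10^4/C_0$. We require this in both blocks for $I_+$, $I_-$ and $[-4x,4x]$, and for each set $I_\pm\cap[-b,b]$ that has probability at least $q_\pm/2$. Note that $P(|Z|\le4x)\ge1/2$ by Markov's inequality.

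Since $\psi(\sigma_iZ_i)=\sigma_i^\gamma\psi(Z_i)$, the sum $\sum_Jt_i\psi(\xi_i)$ has mean zero and variance at most $2v\Gamma_J$. We also require
$$\Big|\sum_Jt_i\psi(\xi_i)\Big|\le10\sqrt{v\Gamma_J}, \tag{5}$$
and the same for $J'$. All these requirements hold except with probability $0.02+0.04<1/8$. We assume them from now on.

*The comparison of signs.* Call $i$ *flipped* if $Z_i\in I_-$ and $r_i\ge0$, or if $Z_i\in I_+$ and $r_i\le0$. Only the first kind occurs in $J$, and only the second in $J'$. Let $\phi,\phi'$ be the fractions of weight flipped in the two blocks. Then
$$N_J^+N_{J'}^-\ge0.99^2q_+q_-,\qquad N_J^-N_{J'}^+\le(1.01q_--\phi)(1.01q_+-\phi').$$
So the comparison of signs does not select $g$. If $\phi\ge q_-/4$ or $\phi'\ge q_+/4$, it selects $f$, because $1.1\cdot0.76\cdot1.01<0.99^2$. We may therefore assume $\phi<q_-/4$ and $\phi'<q_+/4$.

*The comparison of powers.* We claim that
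$$G:=\sum_Jt_i\int_{\xi_i}^{\xi_i+t_i}\psi'(z)\,dz\ \ge\ \frac{\Gamma_J}{60}\sqrt{\frac vV}. \tag{6}$$
Jensen's inequality gives $A_\pm\le x^\gamma$, so $\psi'\ge\gamma/(5x)$ on $[-5x,5x]$. The indices with $|Z_i|\le4x$ therefore give
$$G\ge\gamma\Gamma_J/(11x). \tag{7}$$

Suppose that $m\ge b$. Hölder's inequality between the orders $1/2$ and $a$ gives $A_\pm\ge m^{(a-1/2)/(a-1)}$. Hence $m^2v\le m^{2-1/\beta}\le b^{2-1/\beta}=V$, and (7) implies (6).

Suppose that $m<b$. Take the sign that attains the maximum in $v$, and write $I,q,A$ for the corresponding quantities. Jensen's inequality conditional on $Z\in I$ gives
$$vA^2\le q(m/q)^{2\gamma}\le e^2qb^{2\gamma},$$
because $2\gamma\le1$ and $\rho^{-\gamma}\le e$. Since $\sqrt V=b/(\gamma\sqrt\rho)$ and $\rho\le q$,
$$\sqrt{v/V}\le e\gamma q\,b^{\gamma-1}/A. \tag{8}$$
There are two cases.

* If $P(Z\in I,|Z|>b)\ge q/2$, then $A\ge qb^\gamma/2$. The right side of (8) is at most $2e\gamma/b$, and (7) implies (6) because $22e<60$.
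* Otherwise, the unflipped indices with $Z_i\in I\cap[-b,b]$ carry a fraction at least $0.495q-q/4\ge0.24q$ of the weight. For each of them, the interval of integration lies in $I\cap[-2b,2b]$, where $\psi'\ge\gamma b^{\gamma-1}/(2A)$. So $G\ge0.12\,\Gamma_J\gamma qb^{\gamma-1}/A$, and (8) implies (6).

By (4) and (6), $G>10\sqrt{v\Gamma_J}$. As $\psi$ is increasing, (5) now gives $\sum_Jt_i\psi(r_i)>0$, that is, $S_J^+/A_+>S_J^-/A_-$. The same argument on $J'$, with the intervals $(\xi_i-t_i,\xi_i)$, gives $S_{J'}^-/A_->S_{J'}^+/A_+$. Multiplying the two inequalities cancels the unknown $A_\pm$ and shows that the vote goes to $f$. **Q.E.D.**

**Lemma 4.** Let $\mathcal S$ be a finite subset of an $L^2$ space in which distinct $f,g$ satisfy $\|f-g\|>20\delta$ and $\min_\pm\|(f-g)_\pm\|\le\delta$. Then a ball of radius $r$ contains at most $36\max(1,r/\delta)^6$ members of $\mathcal S$.

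*proof:* Let $y\ge20\delta$, and suppose that a ball of radius $2y$ contains 37 members at mutual distances above $y$. Every orientation of a finite complete graph has a directed Hamiltonian path, as is seen by inserting vertices one at a time. We can thus list these members as $g_0,\dots,g_{36}$ so that $h_j=g_j-g_{j-1}$ satisfies $\|(h_j)_-\|\le\delta$. Nonnegative functions have nonnegative inner products, so
$$6\sqrt{y^2-\delta^2}\le\Big\|\sum_j(h_j)_+\Big\|\le\|g_{36}-g_0\|+36\delta\le5.8y.$$
The left side exceeds $5.9y$, a contradiction.

The members in a ball of radius $2y$ are therefore covered by 36 balls of radius $y$ centered in $\mathcal S$. By induction, a ball of radius $2^j\cdot20\delta$ contains at most $36^j$ members for $j\ge1$. Finally, $\log_236<6$. **Q.E.D.**

**proof of the theorem:** Fix a run with a valid setting, using the exponent of Lemma 3 if the setting is Scale($\rho$).

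*Survival of $f^*$.* In a match of $f=f^*$ against $g$, we have $u_i=2w_i+(\mu-f^*)(X_i)$. Thus $u_i/w_i\ge1$ on the retained indices. In the first three settings $V=b^{2-1/\beta}$, and in the fourth $b\ge16\kappa^\beta$. By Lemmas 1–3, each vote goes to $f^*$ with probability at least $7/8$. The votes are independent given the inputs, so by Hoeffding's inequality $f^*$ fails to win with probability at most $e^{-K/4}$. It is eliminated with probability at most $e^{H-2H}\le1/n$.

*Comparison of norms.* A variable $U\in[0,1]$ satisfies $Ee^U\le e^{2EU}$ and $Ee^{-U}\le e^{-EU/2}$. Markov's inequality and a union bound show that, except with probability $4e^{2H-3H}\le4/n$,
$$\|h\|_{(j)}^2\le2\|h\|^2+3H/n,\qquad \|h\|^2\le2\|h\|_{(j)}^2+6H/n \tag{9}$$
for $j=1,2$ and all $h=(f-g)_+$ with $f,g\in\mathcal F$. The loss is at most 1, so the two exceptional events contribute at most $5/n$ to the risk. We work outside them.

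*The size of $\mathcal G$.* Two survivors $f,g$ of any run did not play each other. If the run has a two-block vote, this implies
$$\min_\pm\|(f-g)_\pm\|_{(1)}^2\le16\epsilon^2+64KC_0V/n.$$
By (9) and $K\le9H$, we get $\min_\pm\|(f-g)_\pm\|_{(2)}\le\delta$, with the $\delta$ of that run. Lemma 4 applies, and $\delta\ge n^{-\beta}$.

If the run has no two-block vote, the displayed bound holds for both signs after adding $16b^2$. Then $\|f-g\|_{(2)}\le\sqrt2\,\delta$, and the run contributes at most one function. Hence a $\|\cdot\|_{(2)}$ ball of radius $r$ contains at most $72\ell\max(1,rn^\beta)^6$ members of $\mathcal G$.

*Step (2).* Condition on the first half and on all inputs, and let $\delta$ refer to the valid run. By maximality, some $g^*\in\mathcal G$ has $\|g^*-f^*\|_{(2)}\le20\delta$. The numbers $e_i=(\mu-g^*)(X_i)$ then satisfy $\sum e_i^2\le441n\delta^2$ over the second half.

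Consider the match of $g^*$ against some $g$ with $\tau\ge84\delta$ and $n\tau^{1/\beta}\ge C_0$. Write $\Gamma=C_0\tau^{2-1/\beta}$. The match has $K'\ge n\tau^2/(2\Gamma)$ blocks, and at most $441n\delta^2/\Gamma\le K'/8$ of them have $\sum_Je_i^2>\Gamma$. In the other blocks,
$$\sum_Jw_iu_i\ge2\Gamma_J-\sqrt{\Gamma_J\Gamma}\ge\Gamma_J,$$
so Lemma 1 applies. The expected number of votes for $g^*$ is at least $(7/8)^2K'$. It therefore fails to win with probability at most
$$e^{-K'/8}\le\exp\big(-cn\|g-g^*\|_{(2)}^{1/\beta}\big).$$

Put $r_0=C\{\delta+(\log(2\ell)/n)^\beta\}$ with $C$ large. Summing over dyadic shells around $g^*$ gives
$$E\,D(g^*)^2\le r_0^2+\sum_{j\ge0}(2^{j+1}r_0)^2\,72\ell\,(2^{j+1}r_0n^\beta)^6e^{-c(2^jr_0n^\beta)^{1/\beta}}\le Cr_0^2.$$
At least one of $\hat f,g^*$ does not beat the other. So $\|\hat f-g^*\|_{(2)}\le\max\{D(\hat f),D(g^*)\}=D(g^*)$. By (9),
$$\|\hat f-\mu\|^2\le2\epsilon^2+4\{D(g^*)+20\delta\}^2+24H/n,$$
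which proves the bound. If the only setting is Free or Rare($\rho$), then $\mathcal G=\{g^*\}$ and $D(g^*)=0$. **Q.E.D.**

## B Proof of Theorem 2

**proof:** *Upper bounds.* Apply Theorem 1 with $\epsilon=0$ and one setting. The better of Free and Rare($\kappa$) gives the unstructured bound, which holds for all four structures.

For additive noise, use Add if $\kappa\ge1/n$ and Rare($\kappa$) otherwise. For location-scale noise with $\kappa_*\ge H/n$, use Scale($\kappa$); here $T(H)$ is the first entry of (3) and $\kappa\ge1/n$. If $\kappa_*<H/n$, then $T(H)=\min(\kappa,H/n)^{2\beta}$ and the unstructured bound suffices.

*Lower bounds.* Let $X$ be uniform. We use Assouad's lemma [13, Theorem 2.12] in the following form. Let $\mu_\omega=\mu_0+\sum_{j\le k}\omega_jh_j$ for $\omega\in\{0,1\}^k$, where the $h_j$ have disjoint supports and equal norms. If changing one coordinate of $\omega$ changes the distribution of the sample by at most $1/2$ in total variation, then every estimator has maximal risk at least $\frac1{16}\sum_j\|h_j\|^2$.

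We take $k=\lfloor H\rfloor$ unless stated otherwise, so that $2^k\le e^H$. It suffices to obtain each term separately. Let $U$ be uniform on $[0,1]$ and independent of $X$.

*The term $H/n$.* Take disjoint cells $Q_1,\dots,Q_k$ of probability $1/(4n)$, and $\mu_\omega=\frac12+\frac12\sum_j\omega_j1_{Q_j}$. Let the noise be $Z$ or $\mu_\omega Z$, where $Z=1\{U<\kappa\}-\kappa$. Changing $\omega_j$ matters only if an input falls in $Q_j$, which has probability at most $1/2$. The risk is thus at least $ck/n$.

*The term $\min(\kappa,k/n)^{2\beta}$.* Partition the inputs into $k$ equally likely cells and put $q=\min(\kappa,k/n)/4$. On cell $j$, let
$$Y=\tfrac12+\tfrac141\{U<\kappa\}+\tfrac18\omega_jq^{-1/a}1\{U<q\}.$$
The mean is $\frac12+\frac\kappa4+\frac18\omega_jq^\beta\in(\frac12,\frac34)$, and the noise has $L^a$ norm at most $3/4$. So (2) holds. Changing $\omega_j$ changes the sample with probability at most $2nq/k\le1/2$, and the risk is at least $cq^{2\beta}$.

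This is the unstructured bound. With $k=1$ the mean is constant, so the noise is both additive and multiplicative. That choice gives the term $\min(\kappa,1/n)^{2\beta}$.

*The term $T(H)$.* Let $B$ have density $2\sin^2(\pi y)$ on $[0,1]$, the classical density of least Fisher information on an interval. Its square root is absolutely continuous on $\mathbb R$, with derivative of squared $L^2$ norm $\pi^2$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between $B$ and $B+y$ is therefore at most $\pi^2y^2$.

Put $\lambda=\max\{\kappa_*,\min(k/n,\kappa/7)\}$. Since $L(\kappa)^2>7$, we have $\kappa_*\le\lambda\le\kappa/7$. Choosing the branch independently of $B$, define
$$W=M\times\begin{cases}e^B&\text{with probability }\lambda,\\ \kappa^{(1+B)/4}&\text{with probability }\kappa-\lambda,\\ \lambda e^{-B/\sqrt\lambda}&\text{with probability }1-\kappa.\end{cases}$$
Because $\kappa\le1/2$, the mean $\eta=EW$ satisfies
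$$\lambda M<\eta\le M\{(e+1)\lambda+\kappa^{5/4}\}<M\kappa^{1/2}.$$
Thus the third branch lies below the mean and the first two lie above it. In particular $P(W<\eta)=1-\kappa$ exactly.

Since $\kappa^{5/4}\le C\kappa_*\le C\lambda$, we also have $EW^a\le C\lambda M^a$. Take $M=c_0\lambda^{-1/a}$, with $c_0$ so small that $W$ has $L^a$ norm at most $1/2$. Then $E|W-\eta|^a\le1$, $\eta\le1/2$ and $\eta\asymp\lambda^\beta$.

In each branch, multiplying $W$ by $e^y$ shifts $B$. By joint convexity, the squared Hellinger distance between $W$ and $e^yW$ is at most
$$\pi^2y^2\left\{\lambda+\frac{16\kappa}{\log^2(1/\kappa)}+\lambda\right\}\le C\lambda y^2. \tag{10}$$

Let $\varphi_1,\dots,\varphi_k$ be the indicators of $k$ equally likely cells that partition the inputs. For $0<u\le1$ and $W$ independent of $X$, put
$$\sigma_\omega=\tfrac12\Big(1+u\sum_j\omega_j\varphi_j\Big),\qquad Y=\sigma_\omega(X)W,\qquad \mu_\omega=\eta\sigma_\omega. \tag{11}$$
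This model satisfies (2). It is multiplicative, with the known factor $W/\eta$.

By (10), changing one coordinate changes the sample by at most $Cn\lambda u^2/k$ in squared Hellinger distance. Take $u^2=c_1\min\{1,k/(n\lambda)\}$, with $c_1$ so small that the total variation is at most $1/2$. The risk is then at least
$$c\eta^2u^2\asymp c_1\lambda^{2\beta}\min\{1,k/(n\lambda)\}\asymp c_1T(k).$$
The last step is checked separately for $k/n\le\kappa_*$, for $\kappa_*\le k/n\le\kappa/7$ and for $k/n\ge\kappa/7$, which give the three entries of (3). Finally, $T(k)\asymp T(H)$. **Q.E.D.**

## C Proof of Property 1

**proof:** If $\kappa<H/n$, both risks are of order $H/n+\kappa^{2\beta}$, and the stated ratio equals 1. If $\kappa\ge H/n$, then $R_{\rm unstructured}\asymp(H/n)^{2\beta}$ and
$$R_{\text{location-scale}}\asymp n^{-2\beta}+(H/n)^{2\beta}\min\{1,H/(n\kappa_*)\}^{1-2\beta}.$$
Dividing gives the formula. The last assertion follows because $H\ge\log n\to\infty$. **Q.E.D.**

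## D Proof of Property 2

**proof:** Here $\log2\ell\le C\log\log n$. Appendix B uses Scale($\kappa$) only when $\kappa\ge1/n$. The grid then contains some $\rho\in[\kappa/2,\kappa]$, for which Scale($\rho$) is valid and $\rho_*\asymp\kappa_*$. In place of Rare($\kappa$), use the smallest grid value $\rho\ge\kappa$, which is at most $\max(2\kappa,1/n)$. In each case some valid setting has $\Delta^2\le C(R+n^{-2\beta})$, and Theorem 1 applies. **Q.E.D.**

## E Proof of Property 3

**proof:** Let $\Phi(H)$ be the minimum of the first two entries of (3), and let $H_0$ solve $\Phi(H_0)=H_0^{-2s/d}$. This common value is the minimum in the statement. Also $n^{\beta d/(s+\beta d)}\le H_0\le n$, so $H_0\ge\log n$ for large $n$.

The class $\Sigma(s)$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-d/s}$ [14]. Take $\epsilon$ to be a large enough multiple of $H_0^{-s/d}$. Theorem 1 with $H=H_0$ and the settings Scale($\kappa$) and Free gives the upper bound.

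For the lower bound, let $N=\lfloor H_0^{1/d}\rfloor$ and $k=N^d$. The assumption on $\kappa$ gives $\Phi(H_0)\le\kappa^{2\beta}$, so $T(k)=\Phi(k)\asymp\Phi(H_0)$. In (11), let the $\varphi_j$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, supported inside the $k$ cubes of side $1/N$. This changes the lower bound only by a constant. Since $\eta^2u^2\le Cc_1T(k)\le Cc_1N^{-2s}$, every $\mu_\omega$ lies in $\Sigma(s)$ when $c_1$ is small. The term $n^{-2\beta}$ comes from the two constant functions in appendix B. **Q.E.D.**
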